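\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\col}{col}

\title{\LARGE \bf
Off-Policy Reinforcement Learning for the Continuous-Time LQR Problem from $n+m+2$ Noise-Free State Samples
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

This paper presents an off-policy reinforcement learning algorithm that solves the continuous-time LQR problem for a controllable system with $n$ states and $m$ inputs from $n+m+2$ noise-free samples of one state trajectory. No integrals or derivatives of the state are measured, and the sampling period is arbitrary. The exploration signal is a random piecewise exponential input. For each system and initial state, with probability one, the algorithm reproduces Kleinman's iteration exactly. Under the usual observability assumption, it therefore converges quadratically from any stabilizing gain. We then prove that the number of samples is minimal in the following sense. For $n \geq 2$ and positive definite weights, every method that selects its input and at most $n+m+1$ sampling instants before the experiment returns a wrong gain with positive probability for some controllable system and initial state. Finally, we give a variant that uses $3n+2m+1$ samples and processes them in $\mathcal{O}((n+m)^3)$ operations.

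\end{abstract}

\section{INTRODUCTION}

Reinforcement learning (RL) computes optimal controllers from measurements instead of a model. For the continuous-time linear quadratic regulator (LQR) problem, many RL methods are data-based implementations of Kleinman's policy iteration \cite{Kleinman,Vrabie,Jiang}. Among them, the \emph{off-policy} methods are attractive because one experiment serves all iterations. It is then natural to ask how little has to be measured in that experiment.

Lopez and M\"uller \cite{LM} gave an off-policy algorithm whose success is guaranteed by the design of the input. For a controllable system with $n$ states and $m$ inputs, they apply a piecewise constant input that is persistently exciting of order $n+1$. Their main result \cite[Theorem~1]{LM} shows that every iteration is well defined, that the gains are stabilizing, and that convergence is monotone and quadratic. The experiment has three requirements. It lasts $N \geq (n+1)m+n$ intervals. The state must be integrated exactly over each interval, in addition to being sampled at the end points. Lastly, the interval length must avoid certain pathological values that depend on the unknown system.

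Later work has addressed parts of this problem. The policy iteration in \cite{Giessler} has a simpler evaluation step, but relies on the same kind of integrated data. In discrete time, an input chosen online reduces the experiment to $n+m$ transitions, that is, $n+m+1$ state samples \cite{vanWaarde}. This design was carried over to continuous time in \cite{Wang}, where the least possible number of \emph{filtered} samples is attained. Filtered samples, like integrals, depend on the trajectory between the sampling instants. The off-policy method in \cite{Yao} uses point samples only and allows process noise. It requires a small sampling period, and its error bound contains a discretization term proportional to that period.

The obstacle to an exact result from point samples is aliasing: under a zero-order hold, different continuous-time systems have the same discretization. Known remedies include a Nyquist-type bound on the sampling period \cite{Yue}, experiments with three incommensurate sampling rates \cite{Schaa} and, for stable systems, multisine inputs \cite{Gonzalez}. A general theorem of Sontag \cite{Sontag} shows that $2r+1$ generic experiments suffice for an identifiable analytic model with $r$ parameters; here $r=n(n+m)$. To our knowledge, the least number of state samples needed to solve the continuous-time LQR problem has not been determined.

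This paper makes three contributions, all for noise-free data and controllable systems. First, we obtain every conclusion of \cite[Theorem~1]{LM} from only $n+m+2$ point samples, without integrals and for every sampling period (Theorem~\ref{thmain}). The input is drawn at random before the experiment. In contrast to the deterministic guarantee in \cite{LM}, ours holds with probability one for each system and initial state, and success can be verified from the data. Second, for $n \geq 2$ and positive definite weights, no experiment selected in advance achieves this guarantee with fewer samples, whatever the input, the sampling instants and the estimator (Theorem~\ref{thlow}). Third, with $3n+2m+1$ samples, the data processing reduces to one linear system of order $3n+2m$ (Theorem~\ref{thfast}).

The iteration itself is the one in \cite{LM}, and its convergence is due to \cite{Kleinman}. Shaping the input between samples is the idea behind generalized hold functions \cite{Kabamba}, and our genericity argument is a dimension count in the spirit of \cite{Sontag}. What is new is the construction of exact data matrices from $n+m+2$ samples, together with the matching lower bound.

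Section~\ref{secprel} collects definitions and known results. Section~\ref{secmain} develops the algorithm and proves the lower bound. Computational aspects are treated in Section~\ref{secprac}, an example is given in Section~\ref{secex}, and Section~\ref{secconc} contains the conclusions.

\section{PRELIMINARIES}
\label{secprel}

This section describes the experiment and recalls the results on which the algorithm is built. We write $\col(\cdot)$ for vertical stacking and $\ju$ for the imaginary unit. The transpose of a complex vector is taken without conjugation. The terms \emph{null} and \emph{almost every} refer to Lebesgue measure.

\subsection{The system and the exploration signal}

We study the system
\begin{equation}
\dot x(t) = Ax(t)+Bu(t), \quad x(t) \in \Rb^n, \; u(t) \in \Rb^m,
\label{sys}
\end{equation}
where $(A,B)$ is unknown and controllable. Set $d:=n+m$ and $G(s):=(sI-A)^{-1}B$. Expanding $G$ at infinity and using controllability, we have
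\begin{equation}
\xi^\top G(s)+\eta^\top \not\equiv 0 \quad \text{for all } \col(\xi,\eta) \in \Cb^d \setminus \{0\}.
\label{ctrb}
\end{equation}

\begin{defn}[Random piecewise exponential input]
\label{definput}
Let $T>0$ and $N \in \mathbb{N}$. Draw $w_k=(s_k,v_k) \in \Rb \times \Rb^m$, $k=0,\ldots,N-1$, from any distribution that has a joint density. The associated input of length $N$ is
\begin{equation*}
u(kT+\tau)=e^{s_k\tau}v_k, \qquad 0 \leq \tau<T.
\end{equation*}
\end{defn}

The density may be supported in an arbitrarily small ball. In particular, the input can be as close as desired to a given signal that is constant on each interval.

The only measurements are $x_k:=x(kT)$, $k=0,\ldots,N$. For $0 \leq \tau \leq T$, the state is
\begin{multline}
x(kT+\tau)=e^{A\tau}x_k \\
+(s_kI-A)^{-1}(e^{s_k\tau}I-e^{A\tau})Bv_k,
\label{traj}
\end{multline}
where the singularities in $s_k$ are removable.

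\subsection{Matrix definitions for sampled data}

For $\lambda \in \Cb$, let $Z(\lambda)$ be the $d \times N$ matrix with columns
\begin{equation*}
Z_k(\lambda):=\int_0^T e^{\lambda(T-\tau)}
\begin{bmatrix} x(kT+\tau) \\ u(kT+\tau) \end{bmatrix} d\tau,
\end{equation*}
$k=0,\ldots,N-1$. The matrix $Z(0)$ is the one measured in \cite{LM}. Here $Z(\lambda)$ is not available and serves only in the analysis. What can be formed from the samples are the $d \times N$ matrices $M(\lambda)$ and $L(\lambda,\mu)$ with columns
\begin{align}
M_k(\lambda)&:=\begin{bmatrix} x_{k+1}-e^{\lambda T}x_k \\[2pt] \frac{e^{s_kT}-e^{\lambda T}}{s_k-\lambda}\, v_k \end{bmatrix}, \label{mdef}\\
L_k(\lambda,\mu)&:=\begin{bmatrix} (s_k-\lambda)(x_{k+1}-\mu x_k) \\ (e^{s_kT}-\mu)v_k \end{bmatrix}. \label{ldef}
\end{align}
The matrices $Z$ and $M$ are entire in $\lambda$, and $L$ is affine in each of its arguments. Integrating the derivative of $e^{\lambda(T-\tau)}x(kT+\tau)$ over $[0,T]$ gives
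\begin{equation}
M(\lambda)=\Pi(\lambda)Z(\lambda), \quad
\Pi(\lambda):=\begin{bmatrix} A-\lambda I & B \\ 0 & I_m \end{bmatrix}.
\label{factor}
\end{equation}
Moreover, with $\Delta(\lambda):=\mathrm{diag}(s_0-\lambda,\ldots,s_{N-1}-\lambda)$,
\begin{equation}
L(\lambda,e^{\lambda T})=M(\lambda)\Delta(\lambda).
\label{lm}
\end{equation}

\subsection{The LQR problem and its data-based policy iteration}

Let $R \succ 0$ and $Q \succeq 0$, with $(A,Q^{1/2})$ observable. The cost $\int_0^\infty (x^\top Qx+u^\top Ru)\,dt$ is minimized by $u=-K^*x$, where $K^*=R^{-1}B^\top P^*$ and $P^*$ is the unique positive definite solution of
\begin{equation}
A^\top P+PA-PBR^{-1}B^\top P+Q=0.
\label{are}
\end{equation}
From a gain $K_0$ with $A-BK_0$ Hurwitz, Kleinman's algorithm computes
\begin{gather}
(A-BK_i)^\top P_i+P_i(A-BK_i)=-Q-K_i^\top RK_i, \label{kl1}\\
K_{i+1}=R^{-1}B^\top P_i. \label{kl2}
\end{gather}
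Every $K_i$ is stabilizing, $P_i \succeq P_{i+1} \succeq P^*$, and $(P_i,K_i)$ converges to $(P^*,K^*)$ at a quadratic rate \cite{Kleinman}.

We call $(X,U,\tilde X)$, with $X,\tilde X \in \Rb^{n \times d}$ and $U \in \Rb^{m \times d}$, an \emph{admissible triple} if $\tilde X=AX+BU$ and $\col(X,U)$ is nonsingular. For such a triple, let
\begin{equation*}
Y_i^\pm:=\begin{bmatrix} \tilde X \pm X \\ -RK_iX-RU \end{bmatrix}.
\end{equation*}

\begin{lem}[\cite{LM}]
\label{lemlm}
If $(X,U,\tilde X)$ is admissible and $K_i$ is stabilizing, then
\begin{multline}
(Y_i^-)^\top \Theta_{i+1}X+X^\top \Theta_{i+1}^\top Y_i^+ \\
+X^\top(Q+K_i^\top RK_i)X=0
\label{syl}
\end{multline}
has exactly one solution $\Theta_{i+1}=\col(\Theta_{i+1}^1,\Theta_{i+1}^2) \in \Rb^{d \times n}$. It is given by $\Theta_{i+1}^1=P_i$ and $\Theta_{i+1}^2=K_{i+1}$ from (\ref{kl1})--(\ref{kl2}).
\end{lem}

The proof in \cite[Section~III]{LM} uses only admissibility. Indeed, after a congruence with $\col(X,U)^{-1}$, the skew-symmetric part of (\ref{syl}) says that $\Theta_{i+1}^1$ is symmetric, the off-diagonal block is (\ref{kl2}), and the leading block then becomes (\ref{kl1}).

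\section{A DATA-BASED ALGORITHM WITH A MINIMAL NUMBER OF SAMPLES}
\label{secmain}

By Lemma~\ref{lemlm}, it suffices to compute an admissible triple from the samples. We first establish two rank properties of the data, then derive the algorithm, and finally prove the lower bound.

\subsection{Rank properties of the data}

The next lemma says that $N$ equations, each involving a new random variable, cannot be satisfied by adjusting fewer than $N$ parameters. It is important for the sample count that the parameters may be complex although the random variables are real.

\begin{lem}
\label{lemgen}
For $k=0,\ldots,N-1$, let $f_k(\theta,w_0,\ldots,w_k)$ be an entire function of $\theta \in \Cb^p$ and $w_0,\ldots,w_k \in \Cb^q$. Suppose that, for every fixed $(\theta,w_0,\ldots,w_{k-1})$, the function $f_k$ is not identically zero in $w_k$. If $N>p$, then the set of real $(w_0,\ldots,w_{N-1})$ for which $f_0=\cdots=f_{N-1}=0$ has a solution $\theta \in \Cb^p$ is null in $\Rb^{Nq}$.
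\end{lem}
\begin{proof}
We use the following standard fact \cite[Chapter~1]{Chirka}. On a connected complex manifold of dimension $e$, the zero set of a nonzero holomorphic function is a countable union of connected complex submanifolds of dimension less than $e$.

Let $V_k \subset \Cb^{p+kq}$ be the common zero set of $f_0,\ldots,f_{k-1}$, with $V_0=\Cb^p$. Suppose that $V_k$ is a countable union of connected complex manifolds $\mathcal{M}$ of dimension at most $p+k(q-1)$. By hypothesis, $f_k$ is not identically zero on any $\mathcal{M} \times \Cb^q$. The fact above gives the same description of $V_{k+1}$, with $k+1$ in place of $k$. Hence $V_N$ is a countable union of manifolds of dimension at most $p+N(q-1)<Nq$.

The set in the statement consists of the real points of the projection of $V_N$ to $\Cb^{Nq}$. It thus suffices to prove the following claim: if $h:\mathcal{M} \to \Cb^\nu$ is holomorphic and $\dim \mathcal{M}<\nu$, then $h(\mathcal{M}) \cap \Rb^\nu$ is null.

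We use induction on $\dim \mathcal{M}$, the case of dimension zero being trivial. We may assume that $\mathcal{M}$ is a connected coordinate patch. The points where the Jacobian of $h$ has less than its maximal rank lie in the zero set of a nonzero minor. They are covered by the fact above and the induction hypothesis. By the constant rank theorem, any other point has a neighborhood that $h$ maps into the zero set of a nonzero holomorphic function $g$ on a polydisc. The real points of this polydisc form an open box, possibly empty. On a nonempty box, $g$ is real-analytic and not identically zero, so its zeros there form a null set. Countably many such neighborhoods suffice.
\end{proof}

\begin{lem}
\label{lemrank}
Fix a controllable system (\ref{sys}), an initial state and $T>0$. Apply an input as in Definition~\ref{definput} with $N=d+1$. With probability one,
\begin{itemize}
\item[(a)] $Z(\lambda)$ has rank $d$ for every $\lambda \in \Cb$;
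\item[(b)] $L(\lambda,\mu)$ has rank $d$ for every $\mu \in \Cb$ and every rational $\lambda$ that is not an eigenvalue of $A$.
\end{itemize}
\end{lem}
\begin{proof}
By (\ref{traj}), the columns $Z_k$ and $L_k$ extend to entire functions of their arguments and of $w_0,\ldots,w_k$, and $x_k$ does not depend on $w_k$. A rank deficiency gives a left null vector $a=\col(\xi,\eta) \in \Cb^d$ with one entry equal to $1$. We treat the $d$ possible positions of this entry separately, so that $a$ has $d-1$ free entries.

For (a), let $\theta$ consist of $\lambda$ and the free entries of $a$, and set $f_k=a^\top Z_k(\lambda)$. This function is affine in $v_k$. By (\ref{traj}), the coefficient of $v_k$, as a function of $s=s_k$, has the form
\begin{equation}
e^{sT}\rho_1(s)+\rho_0(s)
\label{coef}
\end{equation}
with rational row vectors $\rho_0,\rho_1$, where
\begin{equation*}
\rho_1(s)=\frac{\xi^\top G(s)+\eta^\top}{s-\lambda}.
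\end{equation*}
By (\ref{ctrb}), $\rho_1 \not\equiv 0$. Since $e^{sT}$ is not rational, (\ref{coef}) is not identically zero. Lemma~\ref{lemgen} applies with $p=d<N$.

For (b), fix one of the countably many values of $\lambda$. Let $\theta$ consist of $\mu$ and the free entries of $a$, and set $f_k=a^\top L_k(\lambda,\mu)$. The coefficient of $v_k$ again has the form (\ref{coef}), now with
\begin{equation*}
\rho_1(s)=(s-\lambda)\xi^\top G(s)+\eta^\top.
\end{equation*}
Suppose that $\rho_1 \equiv 0$. As $G$ has no pole at $\lambda$, setting $s=\lambda$ gives $\eta=0$. Then (\ref{ctrb}) gives $\xi=0$, a contradiction. Lemma~\ref{lemgen} applies again with $p=d$.
\end{proof}

\subsection{The data-based algorithm}

By (\ref{factor}) and property (a), the known matrix $M(\lambda)$ loses rank exactly at the eigenvalues of $A$, and at none of their aliases. Property (b) allows us to exploit this without solving a transcendental equation. We proceed in two steps.

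First, we look for a monic real polynomial $r$ and a real polynomial matrix $C$, of degree less than $d$ in $\mu$, such that
\begin{equation}
L(\lambda,\mu)C(\lambda,\mu)=r(\lambda)I_d.
\label{bez}
\end{equation}
Comparing powers of $\mu$ turns this into a linear system for the coefficients of $C/r$ over the field $\Rb(\lambda)$ of rational functions.

Second, we look for real matrices $\hat A$, $\hat B$ and a real polynomial matrix $D$, of degree less than $\deg r$, such that
\begin{equation}
M(\lambda)D(\lambda) \equiv \begin{bmatrix} \hat A-\lambda I & \hat B \\ 0 & I_m \end{bmatrix} \pmod{r}.
\label{cong}
\end{equation}
The congruence means that the difference of the two sides, divided by $r$, is entire. This is a finite system of linear equations in $\hat A$, $\hat B$ and the coefficients of $D$.

\begin{lem}
\label{lemrec}
Let $N=d+1$.
\begin{itemize}
\item[(i)] Under property (b), (\ref{bez}) has a solution with $\deg r \leq d(d+1)$.
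\item[(ii)] Under property (a), (\ref{cong}) is solvable for every $r$ that satisfies (\ref{bez}).
\item[(iii)] Whenever (\ref{bez}) and (\ref{cong}) hold, $\hat A=A$ and $\hat B=B$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Fix $\lambda$ as in (b). The pencil $L(\lambda,\cdot)$ has full row rank at every $\mu \in \Cb$. Its Kronecker form \cite[Chapter~XII]{Gantmacher} therefore has only column minimal indices and infinite elementary divisors. After constant invertible row and column operations, the pencil thus contains a $d \times d$ submatrix $I-\mu J$ with $J$ nilpotent. Since $(I-\mu J)^{-1}=\sum_{l<d}\mu^lJ^l$, the pencil has a polynomial right inverse of degree less than $d$.

The coefficients of such an inverse solve a linear system whose matrix has order $d(d+1)$ and is affine in $\lambda$. We have shown that this system is solvable for infinitely many $\lambda$. The rank of a polynomial matrix equals its rank over $\Rb(\lambda)$ at all but finitely many points, so the system is solvable over $\Rb(\lambda)$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a solution with a common denominator $r$ of degree at most $d(d+1)$.

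(ii) Near each root of $r$, the matrix $Z$ has a holomorphic right inverse. Hermite interpolation of these local inverses gives a polynomial matrix $D$ of degree less than $\deg r$ with $ZD \equiv I \pmod r$. Since $Z$ and $r$ are real on the real axis, we may replace the coefficients of $D$ by their real parts. By (\ref{factor}), $MD \equiv \Pi \pmod r$.

(iii) Put $\mu=e^{\lambda T}$ in (\ref{bez}). By (\ref{factor}) and (\ref{lm}),
\begin{equation*}
r(\lambda)\Pi(\lambda)^{-1}=Z(\lambda)\Delta(\lambda)C(\lambda,e^{\lambda T}),
\end{equation*}
so $r\Pi^{-1}$ is entire. Let $\hat\Pi$ be the right-hand side of (\ref{cong}). Then $\hat\Pi=\Pi ZD+r\Psi$ with $\Psi$ entire, and hence $\Pi^{-1}\hat\Pi$ is entire. The first $n$ rows of $\Pi^{-1}\hat\Pi-I$ are
\begin{equation*}
(A-\lambda I)^{-1}\begin{bmatrix} \hat A-A & \hat B-B \end{bmatrix}.
\end{equation*}
This function is entire and tends to zero at infinity. By Liouville's theorem, it vanishes.
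\end{proof}

These steps are assembled in Algorithm~1, whose properties are given in Theorem~\ref{thmain}.

\begin{figure}[h]
\hrule \vspace{2pt}
{\bf Algorithm 1: RL from $n+m+2$ state samples}
\vspace{2pt} \hrule
{\small
\begin{algorithmic}[1]
\State Apply an input as in Definition~\ref{definput} with $N=n+m+1$, and record $x_0,\ldots,x_N$.
\State Form $L$ from (\ref{ldef}) and solve (\ref{bez}).
\State Form $M$ from (\ref{mdef}) and solve (\ref{cong}).
\State Set $X=[I_n \;\; 0]$, $U=[0 \;\; I_m]$ and $\tilde X=[\hat A \;\; \hat B]$.
\State Choose a stabilizing gain $K_0$.
\State For $i=0,1,\ldots$, solve (\ref{syl}) and set $K_{i+1}=\Theta_{i+1}^2$, until $\|K_{i+1}-K_i\|$ is below a given tolerance.
\end{algorithmic}}
\hrule
\end{figure}

\begin{thm}
\label{thmain}
Let $(A,B)$ be controllable, $R \succ 0$, $Q \succeq 0$ and $(A,Q^{1/2})$ observable. Fix any $T>0$ and any $x(0)$. With probability one, the equations in Steps~2 and~3 of Algorithm~1 are solvable. Whenever they are, ($i$) equation (\ref{syl}) has a unique solution at every iteration, ($ii$) every gain $K_{i+1}$ is stabilizing, and ($iii$) $\Theta_i^1 \succeq \Theta_{i+1}^1 \succeq P^*$ for $i \geq 1$. Furthermore, $(\Theta_i^1,K_i)$ converges to $(P^*,K^*)$ at a quadratic rate.
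\end{thm}
\begin{proof}
Solvability follows from Lemma~\ref{lemrank} and parts (i) and (ii) of Lemma~\ref{lemrec}. By part (iii), the triple in Step~4 is admissible. By Lemma~\ref{lemlm} and induction on $i$, Step~6 generates the sequence (\ref{kl1})--(\ref{kl2}), which has the stated properties \cite{Kleinman}.
\end{proof}

\begin{rem}
The null set of unsuitable inputs depends on the system, on $x(0)$ and on $T$. An unsuitable input cannot produce a wrong answer, because it can only make Step~2 or Step~3 unsolvable. Note also that Step~3 recovers $(A,B)$. This information is contained in every admissible triple, including the one measured in \cite{LM}, since $[A \;\; B]=\tilde X \col(X,U)^{-1}$.
\end{rem}

\subsection{Minimality of the number of samples}

The gain $K^*$ has only $nm$ entries, so it could conceivably be found from fewer samples than $(A,B)$. To exclude this, we first show that the optimal gains for all weights determine the system up to a scalar factor.

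\begin{lem}
\label{lemgain}
Let $n \geq 2$ and $R \succ 0$. If two controllable pairs $(A,B)$ and $(A',B')$ have the same optimal gain for every $Q \succ 0$, then $(A',B')=(cA,cB)$ for some real $c \neq 0$.
\end{lem}
\begin{proof}
Let $P$ and $P'$ be the Riccati solutions for a weight $Q \succ 0$. Equality of the gains and (\ref{are}) give
\begin{equation}
B^\top P=B'^\top P', \quad A^\top P+PA=A'^\top P'+P'A'.
\label{same}
\end{equation}
For $u,v \in \Cb^m$, put $x=G(s)u$ and $y=G(-s)v$. Then $Ax+Bu=sx$ and $Ay+Bv=-sy$, so
\begin{equation*}
(Ax+Bu)^\top Py+x^\top P(Ay+Bv)=0.
\end{equation*}
With $f=A'x+B'u$ and $g=A'y+B'v$, (\ref{same}) turns this into $f^\top P'y+x^\top P'g=0$.

Every symmetric matrix close to $P'$ is positive definite and solves the Riccati equation of $(A',B')$ for some positive definite weight. The last identity therefore holds on an open set of symmetric matrices, and by linearity for all of them. Taking $zz^\top$ in place of $P'$ gives
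\begin{equation*}
(z^\top f)(z^\top y)+(z^\top x)(z^\top g)=0
\end{equation*}
as a polynomial in $z$. If $x$ and $y$ are linearly independent, unique factorization yields $f=\phi x$ and $g=-\phi y$ for a scalar $\phi$.

Independence holds for some $(u,v)$ and all large $s$. If $B$ has rank at least two, choose $Bu$ and $Bv$ independent. Otherwise choose $u=v$ with $b=Bu \neq 0$. Then $b$ and $Ab$ are independent by controllability, and $G(\pm s)u=\pm b/s+Ab/s^2+\mathcal{O}(s^{-3})$.

For each large $s$, independence thus holds for all $(u,v)$ outside a proper algebraic set. As $\phi$ is determined by $u$ alone and also by $v$ alone, it depends only on $s$. Hence
\begin{equation}
A'G(s)+B'=\phi(s)G(s),
\label{phi}
\end{equation}
where $\phi$ is a real rational function with $\phi(-s)=-\phi(s)$. Since $B' \neq 0$ and $G(\infty)=0$, we have $\phi(\infty)=\infty$.

Writing $G'(s)=(sI-A')^{-1}B'$, (\ref{phi}) reads $G' \circ \phi=G$. By symmetry, $G \circ \psi=G'$ for a rational $\psi$, so that $G \circ \psi \circ \phi=G$. Degrees multiply under composition. Applying this to a nonconstant entry of $G$ shows that $\phi$ has degree one. Therefore $\phi(s)=cs$ with $c \neq 0$, and (\ref{phi}) becomes $(A'-cA)G(s)+B'-cB \equiv 0$. The claim follows from (\ref{ctrb}).
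\end{proof}

By a \emph{method with $\ell$ preselected samples} we mean instants $0 \leq t_0<\cdots<t_{\ell-1}$, an integrable input $u$, and a Borel map from $(x(t_0),\ldots,x(t_{\ell-1}))$ to a gain. All three may depend measurably on a random seed whose distribution does not depend on the system or its initial state. Theorem~\ref{thmain} provides such a method with $\ell=n+m+2$ (see Section~\ref{secinit} for the choice of $K_0$).

\begin{thm}
\label{thlow}
Let $n \geq 2$, $m \geq 1$, $Q \succ 0$ and $R \succ 0$. For every method with at most $n+m+1$ preselected samples, there are a controllable pair $(A,B)$ and an initial state for which the returned gain differs from $K^*$ with positive probability.
\end{thm}
\begin{proof}
Additional samples can be ignored, so let the instants be $t_0,\ldots,t_d$. Suppose that the method succeeds with probability one for each controllable pair and initial state.

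\emph{1) Reduction to a fixed input.} Split the state as $x=\col(x^1,x^2)$ with $x^2 \in \Rb^2$, and consider
\begin{equation*}
A=\begin{bmatrix} A_{11} & 0 \\ A_{21} & A_{22} \end{bmatrix}, \qquad
B=\begin{bmatrix} B_1 \\ B_2 \end{bmatrix}.
\end{equation*}
The parameters are $\pi=(\pi_1,\pi_2)$, where $\pi_1=(A_{11},B_1,x^1(0))$ is absent if $n=2$, and
\begin{equation*}
\pi_2=(A_{21},A_{22},B_2,x^2(0)) \in \Rb^{2(d+1)}.
\end{equation*}
Almost every $\pi$ gives a controllable pair. For invertible $S$, let $S\pi$ denote the system $(SAS^{-1},SB)$ with initial state $Sx(0)$. By Fubini's theorem, there is a seed for which the method is correct on $S\pi$ for almost every $(\pi,S)$. Fix this seed. Call $\pi$ \emph{good} if it is controllable and the method is correct on $S\pi$ for almost every $S$. Almost every $\pi$ is good.

Let $\pi$ and $\pi'$ be good and have the same samples. Then $S\pi$ and $S\pi'$ have the same samples, and hence the same optimal gain for almost every $S$. The optimal gain of $S\pi$ is that of $\pi$ for the weight $S^\top QS$, multiplied on the right by $S^{-1}$. By continuity, $\pi$ and $\pi'$ have the same optimal gain for all positive definite state weights. Lemma~\ref{lemgain} gives
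\begin{equation}
(A',B')=(cA,cB) \quad \text{for some real } c.
\label{prop}
\end{equation}
We will find two good parameters with the same samples that violate (\ref{prop}). Define the row vector $E(\lambda)$ and the $m \times (d+1)$ matrix $\hat U(\lambda)$ by their columns
\begin{equation*}
E_k(\lambda)=e^{\lambda t_k}, \quad
\hat U_k(\lambda)=\int_0^{t_k}e^{\lambda(t_k-\tau)}u(\tau)\,d\tau,
\end{equation*}
$k=0,\ldots,d$. Since the $t_k$ are distinct, the vectors $E(\lambda)$, $\lambda \in \Rb$, span $\Cb^{d+1}$.

\emph{2) Degenerate inputs.} Suppose that $\col(E(\lambda),\hat U(\lambda))$ has rank at most $m$ for every $\lambda$. By Fubini's theorem, we can fix $\pi_1$, $A_{21}$ and a matrix $A_{22} \neq 0$ with a real eigenpair $(\lambda,p)$ such that $\pi$ is good for almost every $(x^2(0),B_2)$. Choose real $(\alpha,\beta) \neq 0$ with $\alpha E(\lambda)+\beta^\top \hat U(\lambda)=0$. Necessarily $\beta \neq 0$. Adding $(\alpha p,p\beta^\top)$ to $(x^2(0),B_2)$ changes no sample. A set of full measure meets each of its translates, so we obtain two good parameters with the same samples, the same $A \neq 0$ and different $B$. This contradicts (\ref{prop}).

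We may therefore assume that $\col(E(\lambda_*),\hat U(\lambda_*))$ has rank $m+1$ for some $\lambda_*$. Let $\Xc=[x^1(t_0) \; \cdots \; x^1(t_d)]$, which depends only on $\pi_1$, and set
\begin{equation*}
H(\lambda):=\col(\Xc,E(\lambda),\hat U(\lambda)) \in \Cb^{(d-1) \times (d+1)}.
\end{equation*}
With $A_{11}$ diagonal and $B_1=0$, the rows of $\Xc$ can be any $n-2$ vectors $E(\lambda)$ with real $\lambda$. Thus $H(\lambda_*)$ has full row rank for some $\pi_1$ and, by analyticity, for almost every $\pi_1$. Fix such a $\pi_1$ for which, in addition, $\pi$ is good for almost every $\pi_2$.

\emph{3) Systems with prescribed samples.} For $\Yc \in \Rb^{2 \times (d+1)}$, consider the entire function
\begin{equation*}
\delta_\Yc(\lambda):=\det \col(\Yc,H(\lambda)).
\end{equation*}
At a zero $\lambda$ of $\delta_\Yc$ there is a nontrivial relation
\begin{equation}
\gamma^\top \Yc=\xi^\top \Xc+\alpha E(\lambda)+\beta^\top \hat U(\lambda)
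\label{rel}
\end{equation}
with complex coefficients. Suppose that the real and imaginary parts of $\gamma \in \Cb^2$ are linearly independent. Then $x^2 \mapsto \gamma^\top x^2$ is a real-linear bijection from $\Rb^2$ to $\Cb$. The equations
\begin{equation*}
\gamma^\top x^2=\xi^\top x^1+\zeta, \quad \dot\zeta=\lambda\zeta+\beta^\top u, \quad \zeta(0)=\alpha
\end{equation*}
therefore define a real parameter $\pi_2$. Its matrix $A_{22}$ has the eigenvalues $\lambda$ and $\bar\lambda$. By (\ref{rel}), its samples of $x^2$ are the columns of $\Yc$.

\emph{4) Open sets of attainable samples.} Put $\Yc(\lambda):=\col(\mathrm{Re}\,E(\lambda),\mathrm{Im}\,E(\lambda))$. Call $\lambda_0$ \emph{regular} if $\delta_{\Yc(\lambda_0)} \not\equiv 0$ and $\col(E(\bar\lambda_0),H(\lambda_0))$ has rank $d$.

Regular points are dense in $\Cb$. Indeed, since the vectors $E(\cdot)$ span $\Cb^{d+1}$, both $\det\col(E(\lambda),E(\lambda'),H(\lambda_*))$ and some maximal minor of $\col(E(\lambda'),H(\lambda))$ are nonzero entire functions of $(\lambda,\lambda')$. Let $g$ be their product. The real-analytic function $\lambda \mapsto g(\lambda,\bar\lambda)$ is not identically zero, and every point where it does not vanish is regular.

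Let $\lambda_0$ be regular. The rows of $\col(\Yc(\lambda_0),H(\lambda_0))$ then satisfy, up to a factor, exactly one linear relation, namely $[1 \;\; \ju]\Yc(\lambda_0)=E(\lambda_0)$. As $\Yc \to \Yc(\lambda_0)$, Hurwitz's theorem provides zeros of $\delta_\Yc$ that tend to $\lambda_0$. The corresponding relations (\ref{rel}), normalized to unit length, can accumulate only at nonzero multiples of this relation. For $\Yc$ close to $\Yc(\lambda_0)$, the vector $\gamma$ thus has independent real and imaginary parts. By part~3), there is an open neighborhood $\Nc(\lambda_0)$ of $\Yc(\lambda_0)$ in which every $\Yc$ is generated by some $\pi_2$ whose matrix $A_{22}$ has eigenvalues $\lambda,\bar\lambda$ with $|\lambda-\lambda_0|<1$.

\emph{5) Two of these sets overlap.} Fix a regular $\lambda_0$ with $\mathrm{Re}\,\lambda_0>2$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\omega$ for which all the numbers $e^{\ju\omega t_k}$ are as close to $1$ as desired. Hence $\Yc(\lambda_0+\ju\omega) \in \Nc(\lambda_0)$ for arbitrarily large $\omega$. For such an $\omega$, density gives a regular $\lambda_1$ with $|\lambda_1-\lambda_0-\ju\omega|<1$ and $\Yc(\lambda_1) \in \Nc(\lambda_0)$. The open set $\Nc(\lambda_0) \cap \Nc(\lambda_1)$ is then nonempty.

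The map from $\pi_2$ to the samples of $x^2$ is smooth, and both spaces have dimension $2(d+1)$. It therefore sends the null set of parameters that are not good to a null set. Choose $\Yc \in \Nc(\lambda_0) \cap \Nc(\lambda_1)$ outside this image. It is generated by two good parameters whose matrices $A_{22}$ and $A_{22}'$ have eigenvalues $\lambda$ and $\lambda'$ with
\begin{equation*}
|\lambda-\lambda_0|<1, \qquad |\lambda'-\lambda_0-\ju\omega|<2.
\end{equation*}
By (\ref{prop}), $\lambda'$ is a real multiple of $\lambda$ or of $\bar\lambda$. Since $\mathrm{Re}\,\lambda>1$, this implies
\begin{equation*}
|\mathrm{Im}\,\lambda'| \leq |\mathrm{Im}\,\lambda|\,|\mathrm{Re}\,\lambda'| \leq (|\lambda_0|+2)^2,
\end{equation*}
which is false for large $\omega$.
\end{proof}

\begin{rem}
\label{remonline}
Theorem~\ref{thlow} does not cover inputs chosen online, but a weaker statement holds for every input. Let $n \geq 2$, let $A$ have a real eigenpair $(\lambda_0,p)$, and take only $n+m$ samples, at $t_0<\cdots<t_{d-1}$. The $d-1$ vectors
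\begin{equation*}
\int_{t_0}^{t_k}e^{\lambda(t_k-\tau)}\col(x(\tau),u(\tau))\,d\tau, \quad k=1,\ldots,d-1,
\end{equation*}
have a common annihilator $a(\lambda)^\top$ that is real-analytic near $\lambda_0$. After division by a power of $\lambda-\lambda_0$, we have $a(\lambda_0) \neq 0$. For small $\varepsilon \neq 0$, the implicit function theorem gives a real $\lambda$ with $\lambda=\lambda_0-\varepsilon a(\lambda)^\top \col(p,0)$. The pair $[A' \;\; B']=[A \;\; B]-\varepsilon p\,a(\lambda)^\top$ is controllable and satisfies $A'p=\lambda p$. Its state $x'$, started at $x(t_0)$ under the same input, obeys
\begin{equation*}
x(t)-x'(t)=\varepsilon p\int_{t_0}^t e^{\lambda(t-\tau)}a(\lambda)^\top \col(x,u)\,d\tau,
\end{equation*}
so the two systems have the same samples. The pairs are not proportional, because $[A \;\; B]$ has rank $n \geq 2$ and their difference has rank one. By Lemma~\ref{lemgain}, their optimal gains differ for some $Q \succ 0$ and hence, by analyticity in $Q$, for almost every $Q \succ 0$.
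\end{rem}

\section{PRACTICAL CONSIDERATIONS}
\label{secprac}

\subsection{Computational cost of Algorithm 1}

Step~6 is the iteration of \cite{LM}. It is equivalent to one Lyapunov equation and costs $\mathcal{O}(d^3)$ operations per iteration. Steps~2 and~3 are executed once. Step~2 is a linear system of order $d(d+1)$ with entries affine in $\lambda$.

For Step~3, let $\Lambda$ be the companion matrix that represents multiplication by $\lambda$ modulo $r$ in the monomial basis, and let $e_1$ be the first unit vector. The remainder of an entire function $f$ modulo $r$ has the coefficient vector $f(\Lambda)e_1$. The remainders of the entries of $M_k$ can thus be read from the upper blocks of
\begin{equation*}
\exp\left(\begin{bmatrix} \Lambda & e_1 \\ 0 & s_k \end{bmatrix}T\right),
\end{equation*}
see \cite{VanLoan}. Altogether, Steps~2 and~3 need $d+1$ matrix exponentials of order at most $d(d+1)+1$ and a number of arithmetic operations that is polynomial in $d$. This one-time cost is much larger than that of an iteration. We show next that it drops to $\mathcal{O}(d^3)$ with fewer than three times as many samples.

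\subsection{A variant with cubic cost}

Setting $\tau=T$ in (\ref{traj}) and multiplying by $s_kI-A$ gives
\begin{multline}
s_kx_{k+1}=Ax_{k+1}+Be^{s_kT}v_k \\
+e^{AT}(s_kx_k-Ax_k-Bv_k).
\label{lin}
\end{multline}
The last term can be cancelled by combining different intervals. Let $\tilde W$, $W_1$ and $W_2$ be the matrices whose $k$th columns are, respectively,
\begin{equation*}
s_kx_{k+1}, \quad \col(x_{k+1},e^{s_kT}v_k), \quad \col(s_kx_k,x_k,v_k).
\end{equation*}

\begin{thm}
\label{thfast}
Under the assumptions of Theorem~\ref{thmain}, apply an input as in Definition~\ref{definput} with $N=3n+2m$. With probability one, the equations
\begin{equation}
W_1\Xi=I_d, \qquad W_2\Xi=0
\label{xi}
\end{equation}
have a solution $\Xi \in \Rb^{N \times d}$. For any solution, $\col(X,U)=I_d$ and $\tilde X=\tilde W\Xi$ form an admissible triple, which is computed in $\mathcal{O}(d^3)$ operations. With this triple, Steps~5 and~6 of Algorithm~1 have all the properties stated in Theorem~\ref{thmain}.
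\end{thm}
\begin{proof}
The system (\ref{xi}) is solvable unless $a^\top W_1+b^\top W_2=0$ for some $b$ and some $a=\col(\xi,\eta) \neq 0$. Normalize one entry of $a$ to $1$, and collect the other $3n+2m-1$ entries of $(a,b)$ in $\theta$. Let $f_k$ be the $k$th entry of $a^\top W_1+b^\top W_2$. The coefficient of $v_k$ in $f_k$ has the form (\ref{coef}) with $\rho_1(s)=\xi^\top G(s)+\eta^\top \not\equiv 0$. By Lemma~\ref{lemgen}, such $a$ and $b$ exist with probability zero.

Equations (\ref{lin}) and (\ref{xi}) give $\tilde W\Xi=[A \;\; B]$, so the triple is admissible and Lemma~\ref{lemlm} applies. Finally, (\ref{xi}) is a linear system of order $3n+2m$ with $d$ right-hand sides.
\end{proof}

Table~\ref{tab} compares the measurements needed. For all $n$ and $m$, both variants use fewer measured vectors than \cite{LM}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & State samples & State integrals & Period $T$ \\
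\hline
\cite{LM} & $(n+1)(m+1)$ & $(n+1)m+n$ & restricted \\
Thm.~\ref{thmain} & $n+m+2$ & $0$ & any \\
Thm.~\ref{thfast} & $3n+2m+1$ & $0$ & any \\
\hline
\end{tabular}
\vspace{4pt}
\caption{Required measurements. The last two rows hold with probability one for each system and initial state.}
\label{tab}
\end{table}

\subsection{The initial stabilizing gain}
\label{secinit}

No stabilizing gain is used during the experiment. In both variants $\tilde X=[A \;\; B]$, so $K_0$ can be obtained afterwards by pole placement on the two blocks of $\tilde X$, as in \cite[Theorem~2]{LM}. This requires no further measurements.

\section{ILLUSTRATIVE EXAMPLE}
\label{secex}

The effect of the exponential input can be seen in closed form. Let $T=2\pi$, $x(0)=0$, $Q=I$, $R=1$ and
\begin{equation*}
A=\begin{bmatrix} 0 & 1 \\ -\nu^2 & 0 \end{bmatrix}, \qquad B=\begin{bmatrix} 0 \\ 1 \end{bmatrix},
\end{equation*}
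where $\nu$ is a positive integer. The optimal gain is $K^*=[\kappa \;\; \sqrt{1+2\kappa}]$ with $\kappa=\sqrt{\nu^4+1}-\nu^2$, and it is different for each $\nu$.

If the input has the constant value $v_k$ on the $k$th interval, then every sample $x_k$ is zero, whatever $\nu$ is. The integrated data are $Z_k(0)=2\pi v_k\col(\nu^{-2},0,1)$. They have rank at most one, so the algorithm in \cite{LM} cannot be run for any $N$. This value of $T$ is among those excluded there.

With the input of Definition~\ref{definput}, equation (\ref{traj}) gives
\begin{equation*}
x_{k+1}-x_k=\frac{(e^{2\pi s_k}-1)v_k}{s_k^2+\nu^2}\begin{bmatrix} 1 \\ s_k \end{bmatrix},
\end{equation*}
and the samples now depend on $\nu$. By Theorem~\ref{thmain}, the five samples $x_0,\ldots,x_4$ yield $K^*$ with probability one, without any knowledge of the structure of $A$ and $B$.

\section{CONCLUSIONS}
\label{secconc}

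We have shown that, for each controllable system, initial state and sampling period, Kleinman's iteration can be carried out exactly from $n+m+2$ noise-free state samples with probability one. For $n \geq 2$ and positive definite weights, no experiment selected in advance achieves this with fewer samples. With $3n+2m+1$ samples, the data are processed at cubic cost. The results assume exact data and exact arithmetic, and we make no claim about the conditioning of the equations. The effect of noise remains to be studied, as does the question of whether an input chosen online can save the one sample that separates Theorem~\ref{thlow} from Remark~\ref{remonline}.

\begin{thebibliography}{99}

\bibitem{Kleinman}
D. L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~1, pp.~114--115, 1968.

\bibitem{Vrabie}
D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, ``Adaptive optimal control for continuous-time linear systems based on policy iteration,'' \emph{Automatica}, vol.~45, no.~2, pp.~477--484, 2009.

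\bibitem{Jiang}
Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol.~48, no.~10, pp.~2699--2704, 2012.

\bibitem{LM}
V. G. Lopez and M. A. M\"uller, ``An efficient off-policy reinforcement learning algorithm for the continuous-time LQR problem,'' in \emph{Proc. 62nd IEEE Conf. Decision and Control}, 2023, pp.~13--19, arXiv:2303.17819.

\bibitem{Giessler}
A. Gie{\ss}ler, F. Th\"ommes, and S. Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.

\bibitem{vanWaarde}
H. J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~319--324, 2022.

\bibitem{Wang}
J. Wang, S. Baldi, and H. J. van Waarde, ``Online experiment design for continuous-time systems using generalized filtering,'' arXiv:2511.09386, 2025.

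\bibitem{Yao}
C. Yao and Y. Zhu, ``Continuous-time LQR from a single discrete-time off-policy batch,'' arXiv:2611.29725, 2026.

\bibitem{Yue}
Z. Yue \emph{et al.}, ``Systems aliasing in dynamic network reconstruction: Issues on low sampling frequencies,'' arXiv:1605.08590, 2016.

\bibitem{Schaa}
J. Schaa and T. Berger, ``Data-based analysis of relative degree and zero dynamics in linear systems,'' arXiv:2601.05395, 2026.

\bibitem{Gonzalez}
R. A. Gonz\'alez, M. van Haren, T. Oomen, and C. R. Rojas, ``Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.

\bibitem{Sontag}
E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583, 2002.

\bibitem{Kabamba}
P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol.~32, no.~9, pp.~772--783, 1987.

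\bibitem{Chirka}
E. M. Chirka, \emph{Complex Analytic Sets}. Dordrecht: Kluwer, 1989.

\bibitem{Gantmacher}
F. R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea, 1959.

\bibitem{VanLoan}
C. F. Van Loan, ``Computing integrals involving the matrix exponential,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~3, pp.~395--404, 1978.

\end{thebibliography}

\end{document}
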